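# The Existence of a Short Sequence of Simplex Pivots under a Relative Tolerance in LP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a linear program with $m$ equality constraints and nonnegative variables has an optimal basic solution $x^*$, and let $0<\varepsilon\le 1/2$. We relax the simplex method in one respect: a variable $x_j$ may leave the basis, keeping its value, when that value is at most $\varepsilon x^*_j$. We prove that from every feasible basis some sequence of $O(m^6/\varepsilon)$ such pivots reaches an optimal solution and a dual feasible basis. If $x^*$ is the only optimal solution, the last basis is optimal. Every pivot is admissible for the given objective, every iterate is feasible, and the objective value never decreases. The bound is independent of the numerical data, and degeneracy is allowed. This is an existence theorem: the construction uses $x^*$, and it controls the iterates rather than the basic solutions of the intermediate bases.

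*Key words:* simplex method, admissible pivots, tolerances, linear programming.

## 1. INTRODUCTION

Let a linear program (LP) be given in equality form,

$$\text{maximize } f(x)\quad\text{subject to}\quad Ax=b,\ x\ge 0,$$

where $f$ is linear and $A$ is a real matrix of rank $m$ with $m$ rows and $m+d$ columns. A simplex pivot must pass two tests. The sign test requires an improving column and a pivot element of the correct sign. The ratio test requires the leaving variable to be among the first to reach zero. Fukuda, Lüthi and Namiki (1997) started from the following problem.

**Question 1:** Can an optimal basis be reached from every feasible basis by polynomially many simplex pivots?

They dropped the ratio test, called the resulting pivots and their duals *admissible*, and proved that $\min(m,d)$ admissible pivots suffice for a solvable, fully nondegenerate LP. Fukuda and Terlaky (2000) obtained a linear bound without the nondegeneracy assumption. These sequences do not preserve feasibility.

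For paths that do preserve feasibility, quasi-polynomial bounds go back to Kalai and Kleitman (1992). Polynomial bounds are known for special classes, such as 0/1 polytopes (Sanità, 2026). A disproof of the polynomial Hirsch conjecture, which gives a negative answer to Question 1, was reported in 2026; see the account in arXiv:2612.37748. None of our proofs uses that result, but it makes the next question the natural one.

**Question 2:** How much of the ratio test must be given up to obtain a short sequence?

We show that a relative tolerance of inverse polynomial size is enough. Let $x^*$ be an optimal basic solution, and allow a nonbasic variable $x_j$ to rest anywhere in $[0,\varepsilon x_j^*]$. Then $O(m^5\min(m,d)/\varepsilon)$ pivots reach an exactly optimal solution. The iterate remains feasible and moves only along the improving column of the current dictionary. The objective is not perturbed, and no condition number enters. We also prove the version in which the tolerance lies on the infeasible side of the bounds, as it does in the procedures of Harris (1973) and Gill *et al.* (1989).

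Two lines of earlier work are closest. Bach *et al.* (2025), following Kelner and Spielman (2006), analyze a simplex method with randomly perturbed bounds. Theirs is an algorithm, which our construction is not. Their guarantee involves the mean width of the feasible region and both a primal and a dual tolerance. Natura (2026) proves that monotone circuit walks of length $O(m^2\log m)$ exist. A circuit walk may use any circuit direction at any feasible point. In our sequence each direction is a column of a dictionary whose nonbasic variables nearly vanish, and consecutive dictionaries differ by one admissible pivot.

The proof borrows several ideas:

- the parametric objective of Gass and Saaty (1955), with costs on the nonbasic variables as in Black *et al.* (2021);
- working sets of nearly active constraints, from Zoutendijk (1960);
- the trapped variables of Dadush *et al.* (2024) and Natura's extrapolation from an earlier iterate, which are both adapted in Claim 3 below.

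The new step is to retain every auxiliary cost once it is introduced, while adding small costs to the working set. The retained costs keep variables bounded relative to $x^*$. The small costs limit how often variables can cross their tolerance intervals.

Section 2 contains the definitions, the main theorem and its proof. Section 3 supplies the perturbation arguments that deal with degeneracy.

## 2. MAIN RESULTS

### 2.1. Matrix notation

Let $E$ be the set of column indices. Assume $m,d\ge1$ and put $k=\min(m,d)$. A *basis* is an $m$-set $B\subseteq E$ of linearly independent columns, and $N=E\setminus B$ is its nonbasis. Its *basic solution* is the solution of $Ax=b$ with $x_N=0$.

For $s\in N$, the *edge* $e^s$ of $B$ is the vector in $\ker A$ with $e^s_s=1$ and $e^s_j=0$ for $j\in N-s$. Thus $e^s_r$ and $f(e^s)$ are the dictionary entries usually written $d_{rs}$ and $d_{fs}$. Every $z\in\ker A$ satisfies

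$$z=\sum_{s\in N}z_se^s. \tag{1}$$

A *pivot on $(r,s)$*, where $r\in B$, $s\in N$ and $e^s_r\ne0$, replaces $B$ by $B-r+s$. The new edges are $e^s/e^s_r$ and $e^j-(e^j_r/e^s_r)e^s$ for $j\in N-s$. The pivot is *admissible of type II* if

$$f(e^s)>0\quad\text{and}\quad e^s_r<0 .$$

These conditions do not involve $b$. We use no other type, and simply say *admissible*.

For a linear function $\varphi$, call $B$ *$\varphi$-minimal* if $\varphi(e^s)\ge0$ for all $s\in N$. The formulas above give three facts.

- **(F1)** If $B$ is $\varphi$-minimal, $z\in\ker A$ and $z_N\ge0$, then $\varphi(z)\ge0$.
- **(F2)** A pivot on $(r,s)$ with $\varphi(e^s)=0$ preserves the values $\varphi(e^j)$ for $j\in N-s$. The new edge belonging to $r$ has value zero.
- **(F3)** Adding a positive multiple of a nonbasic variable to $\varphi$ preserves $\varphi$-minimality.

A basis is *feasible* if its basic solution is nonnegative, *dual feasible* if it is $(-f)$-minimal, and *optimal* if it is both.

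### 2.2. Simplex pivots with a tolerance

Fix an optimal basic solution $x^*$. An *$\varepsilon$-state* is a pair $(B,x)$ of a basis and a feasible solution such that

$$x_j\le\varepsilon x^*_j\qquad\forall j\in N .$$

An *$\varepsilon$-simplex pivot* leads from an $\varepsilon$-state $(B,x)$ to an $\varepsilon$-state

$$(B-r+s,\ x+\alpha e^s),\qquad \alpha\ge0,$$

where the pivot on $(r,s)$ is admissible, and either $\alpha=0$ or $x_r+\alpha e^s_r=0$.

Every positive step therefore obeys the exact ratio test. The only new freedom is a pivot of step zero whose leaving variable is small but positive. The definition is invariant under positive scaling of the variables.

**Proposition 1.** The following statements hold.

(a) Each $\varepsilon$-simplex pivot is an ordinary simplex pivot of the LP with bounds $x\ge\ell$, for some $\ell$ with $0\le\ell\le\varepsilon x^*$ that depends on the pivot.

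(b) For a fixed LP and sufficiently small $\varepsilon$, the basis of every $\varepsilon$-state is feasible. Every $\varepsilon$-simplex pivot then changes the basis by an ordinary simplex pivot.

*Proof.* For (a), take $\ell_j=x_j$ for $j\in N$, take $\ell_r=x_r+\alpha e^s_r$, and set all other bounds to zero.

For (b), fix an infeasible basis $B$. The values $\varepsilon\ge0$ for which $B$ belongs to an $\varepsilon$-state form a projection of a polyhedron. This set is closed and does not contain zero. There are finitely many bases, which proves the first assertion. An admissible pivot between two feasible bases satisfies the ratio test, which proves the second. ∎

Our main theorem is the following.

**Theorem 2.** Let $x^*$ be an optimal basic solution and let $0<\varepsilon\le1/2$. From every $\varepsilon$-state, and in particular from every feasible basis with its basic solution, there is a sequence of

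$$O(m^5k/\varepsilon)$$

$\varepsilon$-simplex pivots ending in a state $(B,x)$ with $x$ optimal and $B$ dual feasible. If $x^*$ is the only optimal solution, then $x=x^*$ and $B$ is an optimal basis.

The implied constant is absolute. By Proposition 1(b), a polynomial bound independent of $\varepsilon$ would give a positive answer to Question 1.

The tolerance can also be moved to the other side of the bounds.

**Corollary 3.** Suppose that $x^*$ is the only optimal solution, and let $0<\eta\le1$. From every feasible basis there is a sequence of $O(m^5k/\eta)$ admissible pivots to an optimal basis, each with a nonnegative step along its entering edge, such that every iterate satisfies

$$x\ge-\eta x^*\quad\text{and}\quad x_N\le0 .$$

The first iterate is the initial basic solution and the last is $x^*$.

*Proof.* Put $x'=x+\eta x^*$ and $\varepsilon=\eta/(1+\eta)$. The LP with right-hand side $(1+\eta)b$ has the unique optimal solution $(1+\eta)x^*$. The two displayed conditions say precisely that $(B,x')$ is an $\varepsilon$-state of that LP. Apply Theorem 2. ∎

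### 2.3. Parametric pivots

We first need a parametric variant of the theorem of Fukuda, Lüthi and Namiki. Call a right-hand side *nondegenerate* if, for every basis, all basic variables of its basic solution are nonzero.

**Lemma 4.** Let $y^0,y^1$ be the basic solutions of bases $B_0,B_1$ for a nondegenerate right-hand side, and suppose that $y^0_{N_1}\ge0$ and $y^1_{N_0}\ge0$. Let $c$ be linear and let $t_0<t_1$. Suppose that $B_0$ is $(c-t_0f)$-minimal and that $c-t_1f$ is positive on every edge of $B_1$. Then $|B_1\setminus B_0|\le k$ admissible pivots lead from $B_0$ to $B_1$, with all leaving variables in $N_1$.

*Proof.* We maintain a basis $B$ with basic solution $y$ and a number $\tau<t_1$. Writing $U=N\setminus N_1$, we require

$$U\subseteq N_0,\qquad y_{N_1}\ge0,\qquad c(e^s)\ge\tau f(e^s)\quad\forall s\in U. \tag{2}$$

These conditions hold for $B=B_0$ and $\tau=t_0$. If $U$ is empty, then $B=B_1$. Suppose that it is not empty.

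Put $\varphi=c-t_1f$. By (1) for $B_1$, there are numbers $\lambda_j>0$ with

$$\varphi(z)=\sum_{j\in N_1}\lambda_jz_j\qquad\forall z\in\ker A. \tag{3}$$

By (1) for $B$, we have $y^1-y=\sum_{s\in U}y^1_se^s$. The coefficients are positive by nondegeneracy, so $y\ne y^1$. Hence (2) and (3) give $\varphi(y^1-y)<0$, and some $s\in U$ has $\varphi(e^s)<0$. By (2), this edge satisfies $f(e^s)>0$ and $c(e^s)/f(e^s)<t_1$.

Among the indices $s\in U$ with $f(e^s)>0$, choose one minimizing $\tau'=c(e^s)/f(e^s)$. Then $\tau\le\tau'<t_1$. The last condition of (2) holds for $\tau'$, with equality at $s$.

Since $\varphi(e^s)<0$, equation (3) gives an index $r\in N_1$ with $e^s_r<0$. Every such index is basic. Choose one minimizing $y_r/|e^s_r|$ and pivot on $(r,s)$. The pivot is admissible and preserves $y_{N_1}\ge0$. By (F2), condition (2) holds for the new basis with $\tau'$ and $U-s$. The lemma follows by induction on $|U|$. ∎

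The next proposition is the form in which the lemma is used. It needs no nondegeneracy assumption and is proved in Section 3.1.

**Proposition 5.** Let $B$ be $(c-tf)$-minimal and let $N\subseteq W\subseteq E$. There is a sequence of at most $k$ admissible pivots, all with leaving variables in $W$, ending in a basis $B'$ for which one of the following holds.

(a) $B'$ is dual feasible.

(b) For some $t'\ge t$, the basis $B'$ is $(c-t'f)$-minimal and has an edge $e$ with

$$e_W\ge0,\qquad f(e)>0,\qquad c(e)=t'f(e).$$

Closely related results on leaving a degenerate vertex in few pivots are due to Kukharenko and Sanità (2024) and to Black, Kafer and Sanità (2026). For our purpose it is essential that minimality is restored at the end.

### 2.4. Proof of the main theorem

Scale the variables so that every $x_j^*$ is $0$ or $1$. At most $m$ of them equal $1$. Put

$$R=\lceil 200m^4/\varepsilon\rceil,\qquad\theta=1/R .$$

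Whenever a variable with $x^*_j=0$ is nonbasic, its value is zero, and we *delete* its column. The point $x^*$ stays feasible and optimal. Until the last paragraph of the proof, bases and edges refer to the remaining columns.

Besides an $\varepsilon$-state $(B,x)$, we keep weights $w_j\ge0$, the function $c(x)=\sum_jw_jx_j$, and a number $t\ge0$. They satisfy the invariant

$$B\text{ is }(c-tf)\text{-minimal}. \tag{4}$$

Initially, *mark* the undeleted nonbasic variables and give each of them weight $1$. Give the basic variables weight $0$ and set $t=0$. Then (4) holds. We now repeat the following *round*.

**Step 0.** Set $W=N$ and $\sigma=0$. Add $\theta$ to $w_j$ for every $j\in W$.

**Step 1.** Perform the pivots of Proposition 5, each with step zero. In case (a), stop the procedure. In case (b), replace $t$ by $t'$ and let $e=e^s$ be the edge obtained.

**Step 2.** Let $\alpha$ be maximal with $x+\alpha e\ge0$, and let $r$ be a blocking variable. Replace $x$ by $x+\alpha e$ and pivot on $(r,s)$. Add $\alpha\sum_{j\in W}e_j$ to $\sigma$.

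**Step 3.** Take the first applicable case.

- (i) If $r$ is unmarked, delete it when $x^*_r=0$; otherwise mark it and set $w_r=1$. End the round.
- (ii) If $\sigma\ge\varepsilon$, or if $x_j>\varepsilon$ for some $j\in W$, end the round. Call such a round *full*.
- (iii) Otherwise add $r$ to $W$, add $\theta$ to $w_r$, and return to Step 1.

The step $\alpha$ is finite because $f(e)>0$ and the LP has an optimum. Invariant (4) is preserved by Proposition 5, (F2) and (F3).

Whenever Step 1 begins, $W$ contains $N$, and each $j\in W$ is marked and satisfies $x_j\le\varepsilon$ and $x_j^*=1$. Thus the pivots in Step 1 are $\varepsilon$-simplex pivots. So is the pivot in Step 2, because it makes $x_r$ zero and changes no variable that stays nonbasic.

Since $e_W\ge0$, the blocking variable lies outside $W$. Also $|W|\le m$. A round therefore executes Step 1 at most $m+1$ times and contains at most $(m+1)(k+1)$ pivots.

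Divide the rounds into *phases*, ending a phase whenever case (i) occurs. Initially there are $m$ unmarked, undeleted variables, so there are at most $m+1$ phases.

We consider only the first $R$ rounds, or all rounds if there are fewer. Marking contributes at most $m$ to the total weight, and the increments $\theta$ contribute at most $m\theta$ per round. Throughout these rounds,

$$c(x^*)=\sum_jw_j\le2m. \tag{5}$$

For a round, let $\Delta t$ and $\Delta f$ be the increases of $t$ and $f(x)$. Let $\rho=\min(\sigma,\varepsilon)$, where $\sigma$ has its final value.

**Claim 1:** The number of full rounds is at most $m+(2/\varepsilon)\sum\rho$, the sum being over the rounds considered.

*Proof of the claim.* Let $\Psi=\sum_{j\in N}x_j$ at the start of a round, and let $\Psi'$ be the corresponding sum at its end. Variables added to $W$ in case (iii) have value zero. Hence throughout the round

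$$\sum_{j\in W}x_j=\Psi+\sigma .$$

At the last execution of Step 1 we have $\sigma<\varepsilon$. Every variable that is nonbasic at the end of the round either is zero, or belongs to $W$ and has not changed since that execution. Therefore $\Psi'\le\Psi+\rho$.

For a full round we have the further inequality

$$\Psi'\le\Psi+2\rho-\varepsilon .$$

If $\sigma\ge\varepsilon$, this follows from $\rho=\varepsilon$. Otherwise $\rho=\sigma$, and some member of $W$ exceeds $\varepsilon$. That variable is basic, so $\Psi'\le\Psi+\rho-\varepsilon$.

Initially $\Psi\le m\varepsilon$, and $\Psi$ is never negative. Summing over the rounds proves the claim.

**Claim 2:** Every round satisfies $\theta\rho\le\Delta t\,\Delta f$.

*Proof of the claim.* Let $c_0,t_0,N_0$ be the cost function, parameter and nonbasis just before Step 0. Let $z$ be the total displacement of $x$ during the round.

At every execution of Step 2, the current cost function is $c_0+\theta\sum_{j\in W}x_j$. The edge used there satisfies

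$$c_0(e)+\theta\sum_{j\in W}e_j=tf(e)\le(t_0+\Delta t)f(e).$$

Multiplying by the step lengths and summing gives

$$c_0(z)+\theta\sigma\le(t_0+\Delta t)f(z).$$

On the other hand, $N_0\subseteq W$ throughout the round, so $z_{N_0}\ge0$. Invariant (4) at the start of the round and (F1) give $c_0(z)\ge t_0f(z)$. Subtracting yields $\theta\sigma\le\Delta t\,f(z)=\Delta t\,\Delta f$, which proves the claim.

**Claim 3:** Over the rounds of any one phase, $\big(\sum\Delta t\big)\big(\sum\Delta f\big)\le10m^2$.

*Proof of the claim.* Let $\bar x$ be the iterate at the start of the phase, and put $\gamma=f(x^*)-f(\bar x)$. Then $\sum\Delta f\le\gamma$.

At the start of the phase, $x^*-\bar x$ is nonnegative on the nonbasis. By (4), (F1) and (5), the cost function at that time satisfies

$$c(\bar x)\le c(x^*)-t\gamma\le2m .$$

Marked variables have weight at least $1$. Thus

$$\bar x_j\le2m\qquad\text{for every } j \text{ marked at the start of the phase}. \tag{6}$$

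Now consider a moment in the phase just after Step 1 has updated $t$. With the current iterate $x$, set

$$z=(x^*-\bar x)+4m(x^*-x).$$

This vector lies in $\ker A$ and vanishes on the deleted variables. Every current nonbasic variable $j$ was marked when the phase began, and $x_j\le1/2$. By (6),

$$z_j\ge1-2m+2m>0 .$$

Hence (4) and (F1) give $tf(z)\le c(z)$. We have $f(z)\ge\gamma$. Since $c(x)$ and $c(\bar x)$ are nonnegative, (5) gives $c(z)\le(4m+1)2m\le10m^2$.

It follows that $t\gamma\le10m^2$ after every update of $t$ in the phase. The parameter is nonnegative and nondecreasing, so $\big(\sum\Delta t\big)\gamma\le10m^2$. This proves the claim.

We can now count the rounds. Since $\rho\le\varepsilon$, Claims 2 and 3 and the Cauchy–Schwarz inequality give, for each phase,

$$\sum\rho\ \le\ \sqrt\varepsilon\sum\sqrt\rho\ \le\ \sqrt{\varepsilon R}\,\sum\sqrt{\Delta t\,\Delta f}\ \le\ m\sqrt{10\,\varepsilon R}.$$

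There are at most $m+1\le2m$ phases, and at most $m+1$ rounds are not full. By Claim 1, the number of rounds considered is at most

$$(m+1)+m+4m^2\sqrt{10R/\varepsilon}\ \le\ 3m+\frac{4R}{\sqrt{20}}\ <\ R .$$

Here we used $m^4/\varepsilon\le R/200$ and $R\ge400m$. So the procedure stops after fewer than $R$ rounds.

When it stops, the basis is dual feasible for the remaining columns, and $x^*-x$ is nonnegative on the nonbasis. By (F1), $f(x^*)\le f(x)$. Thus $x$ is optimal.

Finally, restore the deleted columns. Apply Proposition 5 once more, with

$$c=\sum_{j\in N}x_j,\qquad t=0,\qquad W=N\cup\{j:x_j=0\}.$$

Its pivots, taken with step zero, are $\varepsilon$-simplex pivots. Case (b) would give a feasible improving direction at the optimal point $x$, so the last basis is dual feasible. The total number of pivots is at most

$$R(m+1)(k+1)+k=O(m^5k/\varepsilon).$$

If the optimal solution is unique, then $x=x^*$. Each nonbasic variable then satisfies $x_j\le\varepsilon x_j$ and is zero. Hence $x^*$ is the basic solution of the last basis, and that basis is optimal. ∎

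## 3. PERTURBATION

Admissibility does not depend on the right-hand side. We may therefore select pivots with the help of an artificial nondegenerate right-hand side and then perform them in the given LP.

### 3.1. Perturbation of the right-hand side and the auxiliary cost

Call $c$ *generic* if the following hold for every basis.

- **(G1)** No edge has $c(e)=0$.
- **(G2)** The ratios $c(e)/f(e)$, taken over the edges of that basis with $f(e)\ne0$, are distinct.

Edges of one basis are linearly independent. Hence the nongeneric functions, restricted to $\ker A$, lie in finitely many hyperplanes.

*Proof of Proposition 5.* If $N$ is empty, (a) holds. Otherwise, suppose first that $c$ is generic and that $c-tf$ is positive on every edge of $B$.

Choose a nondegenerate right-hand side $\tilde b$ for which $B$ is feasible. This is possible because the right-hand sides that give $B$ positive basic variables form a nonempty open set. Define

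$$Q=\{y:Ay=\tilde b,\ y_W\ge0\},\qquad K=\{z\in\ker A:z_W\ge0\}.$$

Both sets are pointed because $N\subseteq W$, and $K$ is the recession cone of $Q$. By (1), the function $c-tf$ is positive on $K\setminus\{0\}$.

Let $t'$ be the least ratio $c(z)/f(z)$ over the extreme rays of $K$ with $f(z)>0$. If there is no such ray, put $t'=\infty$. Then $t'>t$, and $c-\tau f$ is positive on $K\setminus\{0\}$ for $t\le\tau<t'$.

Choose $t_1\in(t,t')$ so that $[t_1,t')$ contains no ratio $c(e)/f(e)$ belonging to an edge of any basis. The function $c-t_1f$ attains its minimum over $Q$ at a vertex. This vertex is the basic solution of a basis $B'$ with $N'\subseteq W$.

By nondegeneracy, every edge of $B'$ is a feasible direction at that vertex, so $B'$ is $(c-t_1f)$-minimal. By (G1) and the choice of $t_1$,

$$c(e)-\tau f(e)>0\qquad\text{for all edges $e$ of $B'$ and all }\tau\in[t_1,t'). \tag{7}$$

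The basic solutions of $B$ and $B'$ for $\tilde b$ are both nonnegative on $W$. Lemma 4 therefore gives at most $k$ admissible pivots from $B$ to $B'$, with leaving variables in $W$.

If $t'=\infty$, then (7) implies $f(e)\le0$ for every edge of $B'$, and (a) holds.

Otherwise, (7) implies that $B'$ is $(c-t'f)$-minimal. Let $z\in K$ span an extreme ray attaining $t'$. By (1), $z$ is a nonnegative combination of the edges of $B'$. Only edges with $c(e)=t'f(e)$ can occur in this combination, and by (G1) and (G2) there is at most one. Thus $z$ is a positive multiple of an edge of $B'$, and (b) holds.

For arbitrary $c$, use $c+\sum_{s\in N}\eta_sx_s$ with all $\eta_s>0$. The nonbasic variables are coordinates on $\ker A$, so we can let $\eta\to0$ through generic cost functions. Each of them satisfies the strict inequalities assumed above.

There are finitely many pivot sequences of length at most $k$. Along a subsequence, the pivots, the case and the final edge $e$ are therefore all the same. Case (a) does not involve $c$. In case (b), the parameters converge to $c(e)/f(e)$, and all the required conditions hold in the limit. ∎

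### 3.2. Perturbation of the objective

If there are several optimal solutions, Theorem 2 may end at one that is not basic. As in Fukuda, Lüthi and Namiki (1997), a weaker sign test removes this difficulty. Define a *weak* $\varepsilon$-simplex pivot by replacing $f(e^s)>0$ with $f(e^s)\ge0$.

**Theorem 6.** Let $x^*$ be any optimal basic solution and let $0<\varepsilon\le1/2$. From every feasible basis there is a sequence of $O(m^5k/\varepsilon)$ weak $\varepsilon$-simplex pivots ending at an optimal basis with basic solution $x^*$.

*Proof.* Let $N^*$ be the nonbasis of a basis with basic solution $x^*$, and put $f'=f-\lambda\sum_{j\in N^*}x_j$. For every $\lambda>0$, the point $x^*$ is the only optimal solution for $f'$. Choose $\lambda$ so small that $f'(e)$ has the sign of $f(e)$ for every edge $e$ of every basis with $f(e)\ne0$.

Apply Theorem 2 to $f'$. Every entering edge has $f(e)\ge0$, and the last basis is dual feasible for $f$ as well. ∎

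## 4. CONCLUDING REMARKS

The short admissible sequences of Fukuda, Lüthi and Namiki give up the ratio test altogether. Theorem 2 shows that, at polynomial cost, one can keep feasibility and monotonicity and depart from the ratio test only by an inverse polynomial relative amount. For an absolute tolerance $\delta$ on the nonbasic variables, it gives $O\big(m^6(1+\|x^*\|_\infty/\delta)\big)$ pivots, whatever the matrix and the objective may be.

The result has three limits. First, the construction uses $x^*$ and solves auxiliary LPs in Proposition 5, so it is not an independent method for solving LPs. Second, it is the iterate that stays feasible. If an intermediate basis is ill-conditioned, resetting its nonbasic variables to zero may produce a point far from the feasible region. Third, the shifted bounds in Proposition 1(a) vary from pivot to pivot. We have not shown that a single perturbed LP contains the whole sequence.

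It would be interesting to know whether either of the last two limits can be removed while all pivots remain admissible, and whether the dependence on $1/\varepsilon$ can be made sublinear. We also leave open an analogue for linear complementarity problems with sufficient matrices, where no objective function is available for Claims 2 and 3.
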